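\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\dng}[1]{{\sim}{#1}}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\ig}{\mathrm{ig}}
\newcommand{\atom}{\mathrm{atom}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\ins}{\mathrm{ins}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Lay}{\mathrm{Layer}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Disjoint Negative Cycles Do Not Bound\\ the Cost of Repairing a Logic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite ground normal logic program has a stable model whenever its dependence graph has no negative cycle.
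Trinh and Benhamou derived this fact from the theory of Boolean networks and proposed to use it for correcting inconsistent programs.
We show that its natural quantitative extension is false.
We construct programs with \(n\) atoms and no two vertex-disjoint negative cycles that remain inconsistent until the rules of \(\Omega(n^{1/4})\) atoms have been rewritten.
Their dependence graphs have out-degree at most four and are \emph{projective}: they can be drawn in the projective plane so that the negative closed walks are exactly the non-contractible ones.
We also prove that a program with a projective dependence graph of out-degree at most \(\Delta\) can be repaired at \(2(\Delta+1)\ell\) atoms, where \(\ell\) is the size of a largest strongly connected component of its positive dependence graph.
For projective graphs of out-degree at most four, the worst-case cost is therefore \(\Theta(\ell)\).
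On these same graphs, every Boolean network has a state in which at most ten variables are unstable.
Thus the correspondence between programs and networks on a given graph, which is exact for consistency, fails by an unbounded amount for the distance to consistency.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Answer Set Programming (ASP), the solutions of a problem are represented by the stable models of a Logic Program (LP)~\cite{GL88}.
An LP may have no stable model at all, and one then wants to restore consistency by a small change.
Finding such a change is the program correction problem~\cite{JM14}, and the size of the change serves as a measure of inconsistency~\cite{UTB16}.
In this paper we count the atoms whose rules have to be rewritten, and we call the smallest such number the \emph{repair distance}.

Static analysis studies what the Dependence Graph (DG) of an LP reveals about its models.
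For consistency, the basic result is that a finite LP without negative cycles has a stable model~\cite{Fag94}; see~\cite{LZ04} for LPs with few cycles of either sign.
Trinh and Benhamou~\cite{TB24} obtained this result from the corresponding theorem on Boolean Networks (BNs), an approach developed further in~\cite{TBSF25}.
They also observed that destroying all negative cycles corrects a program, and suggested that this may give a good upper bound on the cost of correction~\cite[Section~4.2]{TB24}.
In our terms, the repair distance is at most \(\tau^-\), the least number of atoms that meet every negative cycle.

On the other hand, \(k\) vertex-disjoint negative cycles can force \(k\) separate changes.
This suggests a quantitative form of the existence theorem: \emph{is the repair distance bounded by a function of the maximum number \(\nu^-\) of vertex-disjoint negative cycles?}
Two nearby statements are true.
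The repair distance is bounded in terms of the number of disjoint cycles of either sign, by the theorem of Reed, Robertson, Seymour and Thomas~\cite{RRST96}.
It is also bounded in terms of the largest number of negative cycles that use each atom at most twice, by the theorem of Kawarabayashi, Kreutzer, Kwon and Xie~\cite{KKKX20}.
Both statements are obtained by bounding \(\tau^-\).
This route is closed for \(\nu^-\), since Escher walls in the projective plane have \(\nu^-=1\) and arbitrarily large \(\tau^-\)~\cite{Ree99,KKKX20}.
Those examples do not answer the question, however, because a repair need not destroy any negative cycle.

The counterpart of the repair distance for a BN is its \emph{instability}, the least Hamming distance between a state and its successor.
It has been studied for unsigned graphs in connection with hat guessing games~\cite{BHKL08,Gad17}.
Packings of cycles have also been used to bound the number of fixed points~\cite{ARS17}.
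We know of no earlier work that decides whether \(\nu^-\) bounds the repair distance.

We answer the question negatively and identify the cause on graphs of the Escher wall type, which we call \emph{projective} (Definition~\ref{def:projective}).
Every projective graph has \(\nu^-\le 1\).
\begin{enumerate}
\item There are LPs with \(n\) atoms, a projective DG of out-degree at most four, and repair distance \(\Omega(n^{1/4})\) (Theorem~\ref{thm:lower}).
\item An LP with a projective DG of out-degree at most \(\Delta\) has repair distance at most \(2(\Delta+1)\ell\), where \(\ell\) is the largest size of a strongly connected component of its positive DG (Theorem~\ref{thm:upper}). For \(\Delta=4\), this is optimal up to a constant factor (Corollary~\ref{cor:theta}).
\item Every BN on the graphs of item~1 has instability at most ten (Corollary~\ref{cor:gap}).
\end{enumerate}
Items~1 and~3 mark a limit of the analysis of LPs through BNs.
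Even the worst instability among \emph{all} BNs on a signed graph gives no upper bound on the repair distance of the LPs on that graph.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:main} proves the results above.
Section~\ref{sec:discussion} discusses program correction and the dependence on the number of atoms, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

An LP \(P\) is a finite set of rules
\(v\gets u_1\land\dots\land u_m\land\dng{u_{m+1}}\land\dots\land\dng{u_k}\)
over a finite set \(\atom(P)\) of ground atoms.
The atom \(v\) is the \emph{head} of the rule, \(\{u_1,\dots,u_m\}\) is its \emph{positive body}, and \(\{u_{m+1},\dots,u_k\}\) is its \emph{negative body}.
We use the characterization of stable models as well-supported models~\cite{Fag94}, and we allow a set of exceptions in it.

\begin{definition}
\label{def:outside}
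Let \(M,S\subseteq\atom(P)\). The set \(M\) is \emph{stable outside \(S\)} if
\begin{enumerate}[label=(\alph*),nosep]
\item \(M\) satisfies every rule whose head is not in \(S\), and
\item the atoms can be linearly ordered so that every \(v\in M\setminus S\) is the head of a rule whose body is true in \(M\) and whose positive body precedes \(v\).
\end{enumerate}
The \emph{stable models} are the sets that are stable outside \(\emptyset\). An LP is \emph{consistent} if it has one.
\end{definition}

\begin{definition}
The \emph{repair distance} \(\rd(P)\) is the least size of a set \(S\subseteq\atom(P)\) for which some consistent LP \(P'\) has the same rules as \(P\) for every head in \(\atom(P)\setminus S\).
\end{definition}

The atoms of \(S\) may receive arbitrary rules, and new atoms may be defined at no cost.
Hence a lower bound on \(\rd(P)\) is also a lower bound on the number of rule additions, rule deletions and changes of rule bodies needed to make \(P\) consistent.

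A rule with head \(v\) gives a positive arc \(uv\) for each \(u\) in its positive body and a negative arc \(uv\) for each \(u\) in its negative body.
We call them the \emph{arcs of the rule}.
The \emph{literal} of such an arc is \(u\) or \(\dng{u}\), respectively.
The DG \(\dg(P)\) is the signed digraph on \(\atom(P)\) formed by the arcs of all rules, and \(\dg^+(P)\) retains only the positive arcs.
A \emph{component} of \(P\) is a strongly connected component of \(\dg^+(P)\).
We write \(\ell(P)\) for the largest size of a component, a parameter also used in~\cite{FH20}.
If \(P\) is \emph{tight}, meaning that \(\dg^+(P)\) is acyclic, then all its components are singletons.

The \emph{out-degree} of a signed digraph \(G\) is the largest number of arcs leaving one vertex.
A directed cycle is \emph{negative} if it has an odd number of negative arcs.
We write \(\nu^-(G)\) for the maximum number of vertex-disjoint negative cycles, and \(\tau^-(G)\) for the minimum number of vertices meeting all negative cycles.

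\begin{definition}
\label{def:projective}
A signed digraph is \emph{projective} if it can be drawn without crossings in the projective plane so that a closed walk, ignoring the directions of arcs, is non-contractible exactly when it traverses an odd number of negative arcs.
\end{definition}

Subgraphs of projective graphs are projective.
Any two non-contractible closed curves in the projective plane meet, so a projective graph has \(\nu^-\le1\).

A BN on a finite set \(V\) of variables is a map \(f\colon\{0,1\}^V\to\{0,1\}^V\).
Its \emph{influence graph} \(\ig(f)\) has a positive (negative) arc \(uv\) if, in some state, changing \(x_u\) from 0 to 1 increases (decreases) \(f_v(x)\).
Its \emph{instability}~\cite{Gad17} is
\[
\ins(f)=\min_x|\{v: f_v(x)\ne x_v\}|.
\]
The \emph{BN encoding} of an LP lets \(f_v\) be the disjunction of the bodies of the rules with head \(v\)~\cite{TB24}.
Every BN \(f\) is the encoding of an LP \(P_f\) with \(\dg(P_f)\subseteq\ig(f)\): take one rule for each prime implicant of each \(f_v\).

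\section{Main Results}
\label{sec:main}

Theorem~\ref{thm:known} is known, and the rest of Section~\ref{sec:basic} is elementary.
The new results are Theorems~\ref{thm:lower} and~\ref{thm:upper}, whose proofs are independent of each other, and their consequences in Section~\ref{sec:consequences}.

\subsection{Repair Distance and Boolean Networks}
\label{sec:basic}

\begin{theorem}[{\cite{Fag94}, \cite[Theorem~12]{TB24}}]
\label{thm:known}
An LP whose DG has no negative cycle is consistent.
\end{theorem}

\begin{lemma}
\label{lem:outside}
The number \(\rd(P)\) is the least size of a set \(S\) such that some \(M\subseteq\atom(P)\) is stable outside \(S\).
\end{lemma}
\begin{proof}
Suppose that \(P'\) agrees with \(P\) on the heads in \(\atom(P)\setminus S\) and has a stable model \(M'\).
Then \(M'\cap\atom(P)\) is stable outside \(S\).
Conversely, let \(M\) be stable outside \(S\).
Replacing the rules with heads in \(S\) by facts for the atoms of \(M\cap S\) makes \(M\) a stable model.
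\end{proof}

For a signed digraph \(G\), let \(\rd(G)\) be the maximum of \(\rd(P)\) over the LPs with \(\dg(P)\subseteq G\).
Let \(\ins(G)\) be the maximum of \(\ins(f)\) over the BNs with \(\ig(f)\subseteq G\).

\begin{proposition}
\label{prop:chain}
Every signed digraph \(G\) satisfies \(\nu^-(G)\le\ins(G)\le\rd(G)\le\tau^-(G)\).
\end{proposition}
\begin{proof}
On a family of disjoint negative cycles, let each variable copy or negate its predecessor according to the sign of the arc.
Every state then has an unstable variable on each cycle, which gives the first inequality.
If \(M\) is stable outside \(S\) for \(P_f\), its characteristic vector \(x\) satisfies \(f_v(x)=x_v\) for all \(v\notin S\).
This gives the second.
For the third, delete the rules of a set of atoms meeting all negative cycles and apply Theorem~\ref{thm:known}.
\end{proof}

The four quantities vanish together.
In this sense, BNs capture exactly which graphs guarantee consistency.

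\subsection{Programs That Are Far from Consistent}

\begin{theorem}
\label{thm:lower}
For every integer \(t\ge1\), there is an LP \(P_t\) with \(\Theta(t^4)\) atoms and at most two literals in each rule body such that
\begin{enumerate}[label=(\roman*),nosep]
\item \(\dg(P_t)\) is projective and has out-degree at most four,
\item \(\ell(P_t)<600t\), and
\item \(\rd(P_t)>t\).
\end{enumerate}
In particular, no function of \(\nu^-(\dg(P))\) bounds \(\rd(P)\).
\end{theorem}

The atoms of \(P_t\) form columns on a M\"obius band.
From one column to the next, intervals of true atoms grow, but short intervals are erased because their atoms support one another only circularly.
After one trip along the band, a column is either nearly full or sparse, even if \(t\) atoms have been edited.
Negation at the seam then turns each outcome into an input that produces the other.
The erasing step is the operation known in image analysis as reconstruction from markers~\cite{Vin93}.

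\paragraph{Construction.}
Put
\[
\lambda=200t,\qquad W=20000t^2,\qquad R=3W,\qquad L_s=\lceil s/\lambda\rceil\quad(0\le s\le R),
\]
and let \(L=L_R=300t\).
The elements of \([W]=\{1,\dots,W\}\) are called \emph{rows}.
A \emph{run} of a set of rows is a maximal interval contained in it.
A \emph{column} is a family \(a=(a_i)_{i\in[W]}\) of atoms.

Let \(a,b\) be columns, let \(\epsilon\in\{+1,-1\}\), and let \(A\subseteq[W]\) be a set of \emph{seeds}.
The program \(\Lay(a,b,\epsilon,A)\) consists of the rules
\begin{align*}
b_i&\gets a_j && (i\in A,\ j\in\{i,i+\epsilon\}),\\
b_i&\gets a_j\land b_k && (i\notin A,\ j\in\{i,i+\epsilon\},\ k\in\{i-1,i+1\}),
\end{align*}
where all indices lie in \([W]\).

The program \(P_t\) has the columns \(x_R,y_R,x_{R-1},\dots,x_1,y_1,x_0\), in this order.
For \(s=R,\dots,1\), \emph{round \(s\)} consists of
\[
\Lay(x_s,y_s,+1,A_s)\quad\text{and}\quad\Lay(y_s,x_{s-1},-1,A'_s),
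\]
where \(A_s\) and \(A'_s\) are the sets of rows congruent to \(0\) and to \(L_s\), respectively, modulo \(2L_s\).
Thus \(s\) counts the remaining rounds, and the seeds become denser towards the end.
Besides the rules of all rounds, \(P_t\) has the rules
\begin{equation}
\label{eq:seam}
x_{R,i}\gets\dng{x_{0,W+1-i}}\qquad(i\in[W]).
\end{equation}

There are \((2R+1)W=\Theta(t^4)\) atoms, and at most four arcs leave each of them.
Draw the columns as parallel segments in a rectangle.
The positive arcs form a subgraph of a grid with one diagonal in each cell and with doubled edges along the columns, so they do not cross.
Gluing the two ends of the rectangle with a half twist accommodates the arcs of~\eqref{eq:seam}.
Attach a disc to the resulting M\"obius band.
A closed walk is then non-contractible exactly when it crosses the seam an odd number of times, which proves~(i).
A cycle of positive arcs stays in one column and avoids its seeds, which proves~(ii).

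\paragraph{The effect of a layer.}
To prove~(iii), assume for the rest of this subsection that \(M\) is stable outside \(S\) with \(|S|\le t\).
We call the atoms of \(S\) \emph{edited}.
Let \(t_s\) be the number of edited atoms in the columns \(y_s\) and \(x_{s-1}\), so that \(\sum_s t_s\le t\).
Let \(X_s=\{i:x_{s,i}\in M\}\).

\begin{lemma}
\label{lem:layer}
In each layer \(\Lay(a,b,\epsilon,A)\) of \(P_t\), the set \(\{i:b_i\in M\}\) is obtained from \(X=\{i:a_i\in M\}\) in three steps.
\begin{enumerate}[nosep]
\item \emph{Dilate:} add every row \(i\) with \(i+\epsilon\in X\).
\item \emph{Overwrite:} for each edited \(b_i\), insert \(i\) if \(b_i\in M\) and remove it otherwise.
\item \emph{Filter:} delete every run that contains neither a seed nor the row of an edited \(b_i\).
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(Y\) be the set after the second step.
By Definition~\ref{def:outside}(b), every true \(b_i\) has \(i\in Y\).
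If a run of \(Y\) contains a seed or the row of an edited atom, the atom in that row is true.
Truth then spreads along the whole run by Definition~\ref{def:outside}(a).
In any other run, the earliest true atom would need an earlier true neighbour in the same run, so no atom is true.
\end{proof}

\begin{example}
Take a layer with seven rows, \(\epsilon=+1\), \(A=\{6\}\), no edits, and \(X=\{2,6,7\}\).
Dilation gives \(\{1,2,5,6,7\}\), and the filter leaves \(\{5,6,7\}\).
A fixed point of the BN encoding could also keep \(b_1\) and \(b_2\) true, through the rules \(b_1\gets a_2\land b_2\) and \(b_2\gets a_2\land b_1\).
\end{example}

With \(S\) and \(M\cap S\) fixed, the six steps of round \(s\) can be applied to any set of rows.
They define a map \(F_s\) that preserves inclusion, and \(X_{s-1}=F_s(X_s)\).
The next lemma shows that a sparse column cannot grow much.

\begin{lemma}
\label{lem:sparse}
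If \(|X_r|\le 8t\) for some \(r\), then \(X_0\) is contained in a set with at most \(9t\) runs and at most \(11629t^2\) rows.
\end{lemma}
\begin{proof}
Let \(V_r=X_r\).
For \(s=r,\dots,1\), let \(B_s\) be the set of rows of the edited atoms in \(y_s\) and \(x_{s-1}\).
Let \(K_s\) be the set of rows at distance at most one from \(V_s\cup B_s\).
Define \(V_{s-1}\) as the union of the runs of \(K_s\) that meet \(B_s\) or have more than \(L_s\) rows.

We first show by induction that \(X_s\subseteq V_s\).
If this holds for \(s\), then all true atoms of \(y_s\) and \(x_{s-1}\) have their rows in \(K_s\).
Let \(J\) be a run of \(K_s\) that meets \(X_{s-1}\) and misses \(B_s\).
It contains a run of \(X_{s-1}\), and hence a seed \(i\in A'_s\cap X_{s-1}\), by Lemma~\ref{lem:layer}.
The atom \(x_{s-1,i}\) is supported by a true atom of \(y_s\) in the same or an adjacent row.
That row is in \(K_s\) and therefore in \(J\).
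By Lemma~\ref{lem:layer} again, \(J\) contains a row of \(A_s\).
Rows of \(A_s\) and \(A'_s\) are at distance at least \(L_s\), so \(|J|>L_s\).
Thus \(X_{s-1}\subseteq V_{s-1}\).

Each run of \(V_{s-1}\) contains a run of \(V_s\) or a row of \(B_s\).
Hence \(V_0\) has at most \(9t\) runs.

To bound its size, put \(\mu=2\lambda+1\) and
\[
w_s(m)=\min\{\mu(m+2),\,m+2s\},\qquad
\Phi_s=\sum_{I\text{ a run of }V_s}w_s(|I|).
\]
Then \(\Phi_r\le3\mu|X_r|\le24\mu t\) and \(\Phi_0=|V_0|\).
Consider a run \(J\) of \(V_{s-1}\).
Suppose that it contains \(j\) rows of \(B_s\) and \(k\) runs of \(V_s\), and that these runs have total size \(m\) and total weight \(w\).
Then \(|J|\le m+2k+3j\).
We claim that \(w_{s-1}(|J|)\le w+5\mu j\).
\begin{itemize}
\item Suppose that one of the \(k\) runs, say \(I\), has weight \(|I|+2s\).
Every other run has weight at least its size plus two.
So \(w\ge m+2k+2s-2\), and \(w_{s-1}(|J|)\le|J|+2s-2\le w+3j\).
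\item Otherwise \(w=\mu(m+2k)\).
If \(j\ge1\), then \(w_{s-1}(|J|)\le\mu(|J|+2)\le w+5\mu j\).
If \(j=0\), then \(|J|>L_s\ge s/\lambda\), and so \(w_{s-1}(|J|)\le|J|+2s\le\mu|J|\le w\).
\end{itemize}
Summing over \(J\) gives \(\Phi_{s-1}\le\Phi_s+5\mu t_s\).
Since \(\mu\le401t\), we get \(|V_0|\le29\mu t\le11629t^2\).
\end{proof}

The growth of true intervals is measured by a second potential.
For a set \(U\) of rows with \(\rho(U)\) runs, let
\[
\Psi_s(U)=W-|U|+2L_s\,\rho(U).
\]
Note that \(\Psi_s(U)\ge W-|U|\ge0\) and \(\Psi_s(\emptyset)=W\).

\begin{lemma}
\label{lem:potential}
Let \(U\subseteq[W]\) and \(U'=F_s(U)\). Put \(\eta=1\) if \(U\ne[W]\) and \(U'\ne\emptyset\), and \(\eta=0\) otherwise. Then
\[
\Psi_{s-1}(U')\le\Psi_s(U)+(2L_s+2)t_s-\eta .
\]
\end{lemma}
\begin{proof}
Since \(\Psi_{s-1}\le\Psi_s\), it suffices to follow \(\Psi_s\) through the six steps.
A dilation creates no run, so it decreases \(\Psi_s\) whenever it changes the set.
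A filter deletes only runs with fewer than \(2L_s\) rows, so it also decreases \(\Psi_s\) whenever it changes the set.
Overwriting one row increases \(\Psi_s\) by at most \(2L_s+1\).
This proves the inequality if \(t_s\ge1\) or \(\eta=0\).

If \(t_s=0\) and \(\eta=1\), then \(U\) is neither empty nor full.
It cannot be invariant under dilation in both directions.
Hence some step changes the set, and the integer \(\Psi_s\) decreases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Over all rounds, the terms \((2L_s+2)t_s\) add up to at most \(602t^2\).

\emph{No \(X_s\) equals \([W]\).}
Otherwise, let \(s\) be the least index with \(X_s=[W]\).
For \(r<s\), Lemma~\ref{lem:potential} gives \(\Psi_r(X_r)\le2L+602t^2<W\), so \(X_r\ne\emptyset\).
Thus \(\eta=1\) in each of the rounds \(s-1,\dots,1\).
Using \(L_r\le L_s\le s/\lambda+1\) and \(\lambda\ge2t+2\), we obtain
\[
W-|X_0|\le 2L_s+(2L_s+2)t-(s-1)\le4t+3\le7t.
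\]
By~\eqref{eq:seam}, \(|X_R|\le8t\).
Lemma~\ref{lem:sparse} now gives \(|X_0|\le11629t^2<W-7t\), a contradiction.

\emph{No \(X_s\) is empty.}
Otherwise, Lemma~\ref{lem:sparse} gives a set \(V\supseteq X_0\) with at most \(9t\) runs and at most \(11629t^2\) rows.
Let
\[
U_R=\{i\in[W]: W+1-i\notin V\text{ and }x_{R,i}\notin S\}.
\]
By~\eqref{eq:seam}, \(U_R\subseteq X_R\).
The set \(U_R\) misses at most \(11630t^2\) rows and has at most \(10t+1\le11t\) runs.
Hence \(\Psi_R(U_R)\le18230t^2\).
Define \(U_{s-1}=F_s(U_s)\).
By Lemma~\ref{lem:potential}, \(\Psi_s(U_s)\le18832t^2<W\) for every \(s\), so \(U_s\ne\emptyset\).
The maps \(F_s\) preserve inclusion, so \(X_s\supseteq U_s\) is nonempty for every \(s\), a contradiction.

Consequently \(\eta=1\) in every round of the sequence \(X_R,\dots,X_0\).
One of the rounds \(R,\dots,R-t\), say round \(s\), has \(t_s=0\).
It has \(L_s=L\), because \(R=\lambda L\) and \(t<\lambda\).
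By Lemma~\ref{lem:layer}, each run of \(X_{s-1}\) contains a row of \(A'_s\).
It also contains a whole run of true rows of \(y_s\), and hence a row of \(A_s\).
So each run has more than \(L\) rows, which gives \(\Psi_{s-1}(X_{s-1})\le2W\).
At least \(3W-t-1\) rounds remain, and therefore
\[
0\le\Psi_0(X_0)\le2W+602t^2-(3W-t-1)<0.
\]
This contradiction and Lemma~\ref{lem:outside} show that \(\rd(P_t)>t\).
\end{proof}

\subsection{Positive Recursion and Repair Distance}

The components of \(P_t\) grow linearly with \(t\).
We now show that this is necessary on projective graphs of bounded out-degree.

\begin{theorem}
\label{thm:upper}
Let \(P\) be an LP whose DG is projective and has out-degree at most \(\Delta\).
Then \(\rd(P)\le2(\Delta+1)\,\ell(P)\).
\end{theorem}

We lift the DG to the sphere, where an interpretation can be described by a curve that separates true literals from false ones.
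A real-valued version of the program supplies pieces of such a curve along which no repair is needed.
Two pieces turn out to suffice, so repairs are needed only at two junctions.

\paragraph{Irreducible programs.}
Let \(E\) be a set of negative arcs.
Keep the rules whose negative arcs all lie in \(E\), erase their negative bodies, and let \(\Cn(E)\) be the least model of the result.
For a set \(Y\) of atoms, let \(\out(Y)\) be the set of negative arcs with tail in \(Y\).
A \emph{partial stable model} is a pair \((I^+,I^-)\) of disjoint sets of atoms with
\[
I^+=\Cn(\out(I^-)),\qquad
\atom(P)\setminus I^-=\Cn\bigl(\out(\atom(P)\setminus I^+)\bigr).
\]
Every LP has one, namely its well-founded model~\cite{Prz90}.
Call \(P\) \emph{irreducible} if \((\emptyset,\emptyset)\) is the only one.
In that case \(\Cn(\emptyset)=\emptyset\), and \(\Cn\) maps the set of all negative arcs to \(\atom(P)\).

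\begin{lemma}
\label{lem:reduce}
If \(P\) is not irreducible, there is an LP \(Q\) with fewer atoms such that \(\dg(Q)\subseteq\dg(P)\) and \(\rd(P)\le\rd(Q)\).
\end{lemma}
\begin{proof}
Let \((I^+,I^-)\) be a partial stable model with \(I=I^+\cup I^-\ne\emptyset\).
Call a rule \emph{blocked} if its positive body meets \(I^-\) or its negative body meets \(I^+\).
By the second equation, every rule with head in \(I^-\) is blocked.
Obtain \(Q\), over \(\atom(P)\setminus I\), by keeping the unblocked rules with heads outside \(I\) and erasing their literals on \(I\).

Let \(M\) be stable outside \(S\) for \(Q\).
In \(M\cup I^+\), blocked rules have false bodies and all erased literals are true.
So \(M\cup I^+\) satisfies Definition~\ref{def:outside}(a) for \(P\).
For~(b), list \(I^+\) first, in its order of derivation in \(\Cn(\out(I^-))\), and continue with the order for \(Q\).
\end{proof}

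\paragraph{Heights.}
The next lemma uses a real-valued form of the least fixpoint of an LP~\cite{DK89}, the transformation through which~\cite{TB24} proves Theorem~\ref{thm:known}.
Its limiting argument is the vanishing discount method, familiar from zero-sum games (see, e.g.,~\cite{AGH15}).

\begin{lemma}
\label{lem:heights}
Let \(P\) be irreducible, and let \(c\) be any real function on its negative arcs.
There is a function \(h\colon\atom(P)\to\mathbb R\) such that the numbers
\[
d(e)=\begin{cases}
h(u)-h(v)&\text{for a positive arc }e=uv,\\
c(e)-h(u)-h(v)&\text{for a negative arc }e=uv
\end{cases}
\]
have the following properties.
\begin{enumerate}[label=(H\arabic*),nosep]
\item Every rule has an arc \(e\) with \(d(e)\le0\).
\item In some linear order of the atoms, every atom \(v\) is the head of a rule whose positive body precedes \(v\) and whose arcs all satisfy \(d(e)\ge0\).
\end{enumerate}
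\end{lemma}
\begin{proof}
For a real function \(a\) on the negative arcs, define
\[
\Gamma(a)(v)=\max_{E\,:\,v\in\Cn(E)}\ \min_{e\in E}a(e).
\]
By irreducibility, the maximum ranges over a nonempty family of nonempty sets.
The map \(\Gamma\) is positively homogeneous and 1-Lipschitz in the maximum norm.
Since \(\Cn\) is monotone, every real \(\theta\) satisfies
\begin{equation}
\label{eq:level}
\{v:\Gamma(a)(v)\ge\theta\}=\Cn(\{e:a(e)\ge\theta\}),
\end{equation}
and the same holds with strict inequalities on both sides.

For a function \(h\) on the atoms and a negative arc \(e=uv\), write \(h^\circ(e)=h(u)\).
For \(0<\xi<1\), the contraction \(h\mapsto\Gamma(c-\xi h^\circ)\) has a fixed point \(h_\xi\).
Let \(\xi\) tend to 1 along a sequence.
If the norms \(\|h_\xi\|\) were unbounded, a subsequence of \(h_\xi/\|h_\xi\|\) would converge to some \(g\ne0\) with \(g=\Gamma(-g^\circ)\).
By the two forms of~\eqref{eq:level} at \(\theta=0\), the pair \((\{g>0\},\{g<0\})\) would be a partial stable model, contrary to irreducibility.
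So a subsequence of \(h_\xi\) converges, and its limit satisfies \(h=\Gamma(a)\) with \(a=c-h^\circ\).

Suppose that all arcs of a rule with head \(v\) have \(d(e)>0\).
Then, for some \(\theta>h(v)\), its positive body lies in \(\{h\ge\theta\}\) and its negative arcs lie in \(\{a\ge\theta\}\).
Equation~\eqref{eq:level} gives \(h(v)\ge\theta\), a contradiction.
This proves~(H1).

For~(H2), order the atoms by decreasing height.
Order the atoms of the same height \(\theta\) by the stage at which they are derived in \(\Cn(\{a\ge\theta\})\).
A rule that first derives such an atom there has the required properties, by~\eqref{eq:level}.
\end{proof}

\paragraph{Lifting to the sphere.}
Fix an irreducible LP \(P\) and a drawing of \(\dg(P)\) as in Definition~\ref{def:projective}.
Add auxiliary vertices and edges so that every face is an open disc.
Lift the drawing to the sphere, obtaining a connected plane graph \(H\).
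We denote the antipodal map by \(\iota\), or by a bar.
It reverses orientation, and it maps no vertex, edge or face to itself.

A closed walk lifts to a closed walk exactly when it is contractible.
Working along a spanning forest of the DG, we can therefore name the two lifts of each atom \(v\) and \(\bar v\) so that
\begin{itemize}[nosep]
\item a positive arc \(uv\) lifts to \(uv\) and \(\bar u\bar v\), and
\item a negative arc \(uv\) lifts to \(\bar uv\) and \(u\bar v\).
\end{itemize}
The vertex \(\bar u\) represents the literal \(\dng{u}\).
Name the lifts of auxiliary vertices arbitrarily, and give signs to auxiliary edges by the same rule.
Each auxiliary vertex counts as a singleton component.
Every component \(Z\) lifts to two connected sets \(Z\) and \(\bar Z\).

A \emph{dart} is an edge of the dual of \(H\) together with a direction.
It leads from a face to a face, and the edge that it crosses has a left end and a right end.
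The reverse of a dart \(\delta\) is \(\delta^{-1}\).
A \emph{dual walk} is a sequence of consecutive darts.
For an arc \(e\) of the DG with head \(v\), let \(\delta_e\) be the dart that crosses the lift of \(e\) ending at \(v\), with the tail of this lift on its left.
That tail represents the literal of \(e\).

\begin{definition}
A set \(D\) of darts is \emph{admissible} if \(\bar D=D\) and the following hold.
\begin{enumerate}[label=(A\arabic*),nosep]
\item Every rule has an arc \(e\) with \(\delta_e\notin D\).
\item In some linear order of the atoms, every atom \(v\) is the head of a rule whose positive body precedes \(v\) and whose arcs all satisfy \(\delta_e^{-1}\notin D\).
\end{enumerate}
\end{definition}

We obtain admissible sets from the classical duality between potentials and flows in plane graphs (cf.~\cite{Has81}).

\begin{lemma}
\label{lem:flow}
Suppose that a dual walk from a face \(p\) to a face \(q\) crosses only lifts of negative edges.
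Then some admissible set contains a dual walk from \(p\) to \(q\) or to \(\bar q\).
\end{lemma}
\begin{proof}
Call the given walk \(\omega\).
Let \(\kappa(\delta)\) be the number of times \(\omega\) and \(\bar\omega\) use \(\delta\), minus the number of times they use \(\delta^{-1}\).
Apply Lemma~\ref{lem:heights} with \(c(e)=\kappa(\delta_e)\).
Extend \(h\) to \(H\) by \(h(\bar v)=-h(v)\), with value zero on auxiliary vertices.
Define
\[
\psi(\delta)=\kappa(\delta)+h(\text{left end for }\delta)-h(\text{right end for }\delta).
\]
Clearly \(\psi(\delta^{-1})=-\psi(\delta)\).
We have \(\psi(\bar\delta)=\psi(\delta)\), because \(\iota\) negates \(h\) and exchanges left and right.
As \(\kappa\) vanishes on darts that cross positive edges, \(\psi(\delta_e)=d(e)\) for every arc \(e\).
So \(D=\{\delta:\psi(\delta)>0\}\) is admissible, by (H1) and~(H2).

The height differences sum to zero over the darts leaving any one face.
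Thus \(\psi\) and \(\kappa\) have the same net outflow at each face.
Let \(N\) be the set of faces reachable from \(p\) within \(D\).
If \(N\) contained neither \(q\) nor \(\bar q\), its net outflow would be at least one.
Some dart of \(D\) would then leave \(N\), which is impossible.
\end{proof}

A dart \emph{touches} a component \(Z\) if it crosses an edge with an end in \(Z\cup\bar Z\).
A \emph{frontier} is a dual walk from a face to its antipode, written as \(\gamma_1\pi_1\gamma_2\pi_2\), such that for \(k=1,2\)
\begin{itemize}[nosep]
\item the darts of \(\gamma_k\) lie in one admissible set \(D_k\), and
\item the darts of \(\pi_k\) all touch one component \(Z_k\).
\end{itemize}
Any of the four parts may be empty.

\begin{lemma}
\label{lem:frontier}
There is a frontier in which no component is touched both by a dart of \(\gamma_1\) and by a dart of \(\gamma_2\).
\end{lemma}
\begin{proof}
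We first find a dual walk \(q_0,q_1,\dots,q_m=\bar q_0\) that crosses only lifts of negative edges.
In the projective plane, each face boundary is contractible and so traverses an even number of negative edges.
Hence the duals of the negative edges split into edge-disjoint cycles.
Since all faces are discs, the drawn graph has a non-contractible closed walk.
This walk traverses an odd number of negative edges, so it crosses one of the dual cycles an odd number of times.
That dual cycle cannot bound a disc.
It is therefore non-contractible, and it lifts to the desired walk.

Let \(p=q_0\).
By Lemma~\ref{lem:flow}, for each \(i\) there are \(\alpha_i,\beta_i\in\{0,1\}\) and dual walks
\[
\omega_i\text{ from }p\text{ to }\iota^{\alpha_i}(q_i),\qquad
\omega'_i\text{ from }q_i\text{ to }\iota^{\beta_i}(p),
\]
each contained in an admissible set.
Taking \(\omega_0\) and \(\omega'_m\) empty gives \(\alpha_0=0\) and \(\beta_m=1\).
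So two consecutive terms of \(\alpha_0,\beta_1,\alpha_1,\dots,\alpha_{m-1},\beta_m\) differ, say \(\alpha_i\ne\beta_j\) with \(j\in\{i,i+1\}\).
Follow \(\omega_i\), then the image under \(\iota^{\alpha_i}\) of the dart from \(q_i\) to \(q_j\) if \(j\ne i\), and then \(\iota^{\alpha_i}(\omega'_j)\).
This walk ends at \(\bar p\), so it is a frontier.

Now choose a frontier in which \(\gamma_1\) and \(\gamma_2\) have the least total length.
Suppose that both touch a component \(Z\).
Write \(\gamma_k=\gamma'_k\gamma''_k\), where the first dart of \(\gamma''_k\) touches \(Z\) and starts at the face \(p_k\).
The set \(Z\) is connected, so any two faces incident with it are joined by a walk of darts that touch \(Z\).
The same holds for \(\bar Z\).
Hence such a walk \(\pi\) leads from \(p_1\) to \(p_2\) or to \(\bar p_2\).
In the first case, \(\gamma'_1\,\pi\,\gamma''_2\,\pi_2\) is a frontier.
In the second case, \(\gamma''_1\,\pi_1\,\gamma'_2\,\bar\pi^{-1}\) is a frontier from \(p_1\) to \(\bar p_1\).
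Both contradict minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Passing to a subgraph preserves projectivity and increases neither the out-degree nor the component sizes.
By Lemma~\ref{lem:reduce} and induction on the number of atoms, we may thus assume that \(P\) is irreducible and has at least one atom.

Take a frontier from Lemma~\ref{lem:frontier}, and let \(\Omega\) consist of its darts and their antipodes.
Let \(\sigma\) be a shortest walk in \(\Omega\) from some face to its antipode.
Apart from its two ends, no two of its faces are equal or antipodal.
So \(\sigma\bar\sigma\) is a simple closed curve, and \(\iota\) preserves it together with its direction.
Since \(\iota\) reverses orientation, it exchanges the two sides of this curve.

Let \(M\) be the set of atoms \(v\) whose vertex \(v\) lies on the left of the curve.
A literal is true in \(M\) exactly when its vertex lies on the left.
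Consequently, for every arc \(e\),
\begin{equation}
\label{eq:cut}
\begin{aligned}
&\text{if its literal is true and its head is false, then }\delta_e\in\Omega;\\
&\text{if its literal is false and its head is true, then }\delta_e^{-1}\in\Omega.
\end{aligned}
\end{equation}

Let \(S\) consist of the atoms in \(Z_1\cup Z_2\) and their out-neighbours in the DG.
Then \(|S|\le2(\Delta+1)\ell(P)\).
For a component \(Z\), let \(D_Z=D_2\) if \(\gamma_2\) touches \(Z\), and let \(D_Z=D_1\) otherwise.
Consider an arc \(e\) with head in \(Z\setminus S\).
Neither \(\pi_1\) nor \(\pi_2\) crosses a lift of \(e\), and at most one of \(\gamma_1,\gamma_2\) touches \(Z\).
Therefore, if \(\delta_e\) or \(\delta_e^{-1}\) lies in \(\Omega\), it lies in \(D_Z\).

Let \(v\in Z\setminus S\) be an atom.
If \(v\notin M\), then (A1) for \(D_Z\) and~\eqref{eq:cut} show that every rule with head \(v\) has a false literal.
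If \(v\in M\), then~\eqref{eq:cut} shows that the rule for \(v\) given by (A2) for \(D_Z\) has a true body.
List the components in a topological order of \(\dg^+(P)\), and order each \(Z\) internally as in (A2) for \(D_Z\).
The positive body of each chosen rule then precedes its head.
So \(M\) is stable outside \(S\), and Lemma~\ref{lem:outside} completes the proof.
\end{proof}

\subsection{Consequences}
\label{sec:consequences}

\begin{corollary}
\label{cor:theta}
Let \(\ell\ge1\). Among the LPs \(P\) with \(\ell(P)\le\ell\) whose DG is projective and has out-degree at most four, the largest repair distance lies between \(\ell/600\) and \(10\ell\).
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, take \(P_t\) with \(t=\lfloor\ell/600\rfloor\) if \(\ell\ge600\), and take the program \(a\gets\dng{a}\) otherwise.
\end{proof}

\begin{corollary}
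\label{cor:bn}
If the influence graph of a BN \(f\) is projective and has out-degree at most \(\Delta\), then \(\ins(f)\le2(\Delta+1)\).
\end{corollary}
\begin{proof}
For each positive arc \(uv\) of \(\dg(P_f)\), add a new atom \(z_{uv}\) with the rule \(z_{uv}\gets\dng{u}\).
In the rules with head \(v\), replace the positive literal \(u\) by \(\dng{z_{uv}}\).
This subdivides each positive arc into two negative arcs.
The new DG is projective, has out-degree at most \(\Delta\), and has no positive arc.
By Theorem~\ref{thm:upper}, some \(M\) is stable outside a set \(S\) of at most \(2(\Delta+1)\) atoms.
Obtain \(S'\) from \(S\) by replacing each \(z_{uv}\) by \(v\).
The state \(x\) that \(M\) defines on the original variables satisfies \(f_v(x)=x_v\) for all \(v\notin S'\).
\end{proof}

\begin{corollary}
\label{cor:gap}
For infinitely many \(n\), there is a signed digraph \(G\) with \(n\) vertices such that
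\[
\nu^-(G)=1,\qquad\ins(G)\le10,\qquad\rd(G)=\Omega(n^{1/4}).
\]
Moreover, every tight LP whose DG is contained in \(G\) has repair distance at most ten.
\end{corollary}
\begin{proof}
Take \(G=\dg(P_t)\), which has a negative cycle by Theorem~\ref{thm:known}.
Apply Theorems~\ref{thm:lower} and~\ref{thm:upper} and Corollary~\ref{cor:bn}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Program correction}

Our results bear in two ways on the proposal of~\cite{TB24} to correct a program by destroying its negative cycles.
For general LPs, the guarantee \(\tau^-\) cannot be replaced by any function of \(\nu^-\), whatever correction method is used.
For tight LPs, on the other hand, destroying the cycles can be arbitrarily wasteful, and the graph alone can certify this.
Indeed, \(\tau^-(\dg(P_t))>t\) by Proposition~\ref{prop:chain}, and subdividing each positive arc into two negative arcs does not change \(\tau^-\).
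Yet every LP on the subdivided graph is tight and can be repaired at ten atoms.

\subsection{Dependence on the number of atoms}

The cost of repair is unbounded when \(\nu^-=1\), but it is sublinear in the number of atoms.
This follows from the standard region-growing argument (cf.~\cite{KPRT97}), which we include for comparison.

\begin{proposition}
\label{prop:sqrt}
A signed digraph with \(n\ge2\) vertices and \(\nu^-\le k\), where \(1\le k\le n\), has \(\tau^-=O(\sqrt{kn}\log n)\).
\end{proposition}
\begin{proof}
Let \(r=\lceil\sqrt{n/k}\,\log_2n\rceil\).
Delete the vertices of a maximal family of disjoint negative cycles of length at most \(4r+1\).
This removes at most \((4r+1)k\) vertices.

Suppose that a remaining strongly connected component \(C\) has a negative cycle.
Then some two vertices of \(C\) are at distance greater than \(2r\).
To see this, suppose otherwise.
Fix a root, and for each \(v\) fix shortest paths \(p_v\) from the root to \(v\) and \(q_v\) back.
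The closed walks \(p_vq_v\) and \(p_ueq_v\), for arcs \(e=uv\), have length at most \(4r+1\), so they are positive.
The sign of each arc \(uv\) is then the product of the signs of \(p_u\) and \(p_v\), and \(C\) has no negative cycle.

It follows that some out-ball or in-ball \(B_r\) of radius \(r\) in \(C\) contains at most half of \(C\).
Among the concentric balls \(B_0\subseteq\dots\subseteq B_r\), some \(j<r\) has \(|B_{j+1}|\le n^{1/r}|B_j|\).
Delete \(B_{j+1}\setminus B_j\), and charge \(n^{1/r}-1\le(\log_2n)/r\) to each vertex of \(B_j\).
The strongly connected component of each charged vertex has at least halved.
Repeating this step destroys all negative cycles with at most \(n(\log_2n)^2/r\) further deletions.
\end{proof}

The repair distance is additive over programs on disjoint sets of atoms, by Lemma~\ref{lem:outside}.
Taking \(k\) copies of a suitable \(P_t\), or of \(a\gets\dng{a}\) when \(n/k\) is small, gives a lower bound.
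Thus the largest repair distance of an LP with at most \(n\) atoms and \(\nu^-\le k\le n\) lies between \(\Omega(k^{3/4}n^{1/4})\) and \(O(\sqrt{kn}\log n)\).

\section{Conclusion and Future Work}
\label{sec:conclusion}

An LP without negative cycles is consistent, but an LP without two disjoint negative cycles can be polynomially far from consistent.
On projective graphs of out-degree at most four, the worst-case distance is proportional to the size of the largest positive component.
BNs on these graphs always have a state with a bounded number of unstable variables.
A quantitative static analysis of ASP must therefore take positive recursion into account.

We leave three questions open.
First, does a function of \(\nu^-\) bound the instability of BNs, or the repair distance of tight LPs, on arbitrary signed graphs?
We have proved such a bound only for projective graphs of bounded out-degree.
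Second, can the factor \(\Delta+1\) be removed from Theorem~\ref{thm:upper}?
Third, where between \(1/4\) and \(1/2\) is the exponent of the largest repair distance when \(\nu^-=1\)?

\end{document}
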